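# Link Inference from Two Agents in Consensus Dynamics with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two agents of a weighted, undirected network are directly linked, given only their own opinions on $M$ independent topics. Each topic starts from white Gaussian opinions, evolves by consensus with unknown rates for an unknown time, and is recorded once. All other agents are hidden, and their number and topology are arbitrary. We show that the unknown differences in age between topics make this problem solvable.

If arbitrarily young topics occur, an explicit limit of moment ratios equals the link weight divided by the degree of one endpoint. Our finite-sample results assume known bounds on that normalized degree and on the input power, and they do not depend on the network size. Under a power-law lower bound on the fraction of young topics, the minimax error has order $(\log\log M/\log M)^2$. In the worst case, observing every agent does not improve it. In continuous time, young topics are unnecessary: if the ages are bounded and spread out, a convex program reaches accuracy $\epsilon$ with polynomially many topics in $1/\epsilon$. A polynomial bound also holds for link detection under randomized gossip with bounded durations and nondegenerate rates.

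## I. INTRODUCTION

Network inference is usually divided into functional and structural inference. The first measures the association between two agents and needs only their data. The second asks whether they interact directly. It appears to need data from the rest of the network, because a common neighbor also creates association. In social and biological systems most agents are never observed, so this requirement is a serious obstacle.

Segarra, Schaub and Jadbabaie [1] posed the structural problem for snapshots of consensus dynamics in which every topic has its own unknown duration and rates. They showed that the sample covariance asymptotically reveals the Laplacian eigenvectors and their order, and they selected the eigenvalues by promoting sparsity. They left open the number of topics needed for recovery and the extension to switched dynamics. Zhu et al. [2] developed this approach and bounded the errors of its spectral steps. Like the related methods for stationary graph signals [3]–[5], it requires every agent to be observed.

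Hidden agents have been treated under further assumptions. The methods of [6], [7] suppose that there are few of them. Santos, Matta and Sayed [8] allow many, but use time series and an Erdős–Rényi model for the hidden part. The closest result we know is that of Tyloo, Delabays and Jacquod [9]; see also [10]. They obtain direct couplings and hop distances from pairwise *velocity* correlations in a system driven by noise with a short correlation time. A single undated snapshot per topic provides no velocities.

We show that, in the model of [1], structural inference can be done one pair at a time. Call the sum of a topic's rates its *age*. An extreme opinion is more likely to come from a young topic, and in a young topic influence has mostly traveled along single links. High moments of two opinions therefore separate direct from indirect influence. With white Gaussian inputs and the normalization (A) below, we prove the following.

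1. If arbitrarily young topics occur, the law of two agents' opinions determines their normalized link weight, by an explicit formula (Proposition 1).
2. Under a power-law lower bound on the fraction of young topics, $\exp(\Theta(\epsilon^{-1/2}\log(1/\epsilon)))$ topics are necessary and sufficient for accuracy $\epsilon$. The upper bound uses two agents. The worst-case lower bound allows all agents to be observed (Theorems 1 and 2).
3. In continuous time, or when the topics share a common profile of moderate rates, polynomially many topics suffice if the ages are bounded and spread out. No topic needs to be young (Theorem 3).
4. For randomized gossip with bounded durations and nondegenerate rates, polynomially many topics suffice to detect a link, even if all durations are equal (Theorem 4).

Under any of the conditions in items 2–4, $O(\log n)$ topics recover the subnetwork on any $n$ observed agents whose degrees and link weights are bounded below (Corollary 1). We assume no eigengap, no genericity, and nothing about the hidden topology. To our knowledge, no comparable guarantee was known for this model.

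Several tools are borrowed. Regression on a latent variable through moments comes from errors-in-variables theory [11]. Pairing polynomial estimators with moment-matching lower bounds follows [12], [13]. The stability of analytic continuation is classical [14], and estimating a derivative at time zero by a polynomial fit is used, with known times, in Hamiltonian learning [15]. Our contribution is to use one agent's latent variance as a clock. The link is then the slope of a regression curve at its endpoint.

Sections II and III give the preliminaries and the problem. Section IV treats consensus, Section V treats switched dynamics, and Section VI concludes.

**Notation:** The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $\kappa,\beta,\bar\tau$ introduced below, as do the constants in $O(\cdot)$. "Small" means smaller than such a constant. For a polynomial $q$ we write $\|q\|=\max_{[0,1]}|q|$. For a real interval $J$, its length is $|J|$, and $J^\rho$ is its open complex $\rho$-neighborhood. The $i$th coordinate vector is $\mathbf e_i$. Throughout, $0<\delta\le1/2$.

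## II. PRELIMINARIES

**Networks.** A network on $N$ agents has symmetric weights $A_{ij}\ge0$, degrees $d_i=\sum_jA_{ij}$, and Laplacian $\mathbf L=\operatorname{diag}(d_1,\dots,d_N)-\mathbf A$. The scale of $\mathbf L$ can be absorbed into the unknown rates, so we take $\lambda_{\max}(\mathbf L)\le1$. In particular, every $d_i\le1$. Our target is the scale-free weight
$$P_{ij}=A_{ij}/d_i .$$
It vanishes exactly when $i$ and $j$ are not linked. For a connected network, these numbers together determine $\mathbf L$ up to scale, since $d_i/d_j=P_{ji}/P_{ij}$ along each link.

**Consensus dynamics.** A *schedule* consists of $\alpha_0\ge0$ and finitely many rates $\alpha_1,\dots,\alpha_T\in(0,1)$. Its filter and its age are
$$\mathbf H=e^{-\alpha_0\mathbf L}\prod_{t=1}^T(\mathbf I-\alpha_t\mathbf L),\qquad \tau=\sum_{t=0}^T\alpha_t>0. \tag{1}$$
The model of [1] is the case $\alpha_0=0$. Continuous-time consensus $\dot{\mathbf x}=-\alpha(t)\mathbf L\mathbf x$, with any time-varying rate $\alpha(t)\ge0$, is the case $T=0$ and $\tau=\int\alpha(t)\,dt$. The matrix $\mathbf H$ is symmetric and entrywise nonnegative, and its rows sum to one.

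**Polynomials and analytic functions.** We use three standard facts.

(F1) The Chebyshev polynomial $\mathsf T_K$ is bounded by $1$ on $[-1,1]$ and increases on $[1,\infty)$. It satisfies $|\mathsf T_K(z)|\le(2|z|+1)^K$ on $\mathbb C$, and
$$\tfrac12e^{K\sqrt x}\le \mathsf T_K(1+x)\le e^{2K\sqrt x}\qquad(0\le x\le1/4).$$
A real polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$ is bounded by $|\mathsf T_K|$ on the rest of the real line. Expanding in the polynomials $\mathsf T_n(2x-1)$ shows that, if $\deg q\le K$, the absolute values of the coefficients of $q$ sum to at most $6^{K+1}\|q\|$.

In the next two facts, $f$ is holomorphic with $|f|\le B$ on $J^\rho$, where $\ell\le|J|\le1$. The constants depend only on $\rho$ and $\ell$.

(F2) The degree-$K$ Chebyshev truncation of $f$ on $J$ is within $CBe^{-cK}$ of $f$ on $J^c$ [16, Ch. 8].

(F3) If $|f|\le\zeta B$ on a subinterval of $J$ of length $\ell$, where $\zeta\le1$, then $|f|\le\zeta^cB$ on $J^{\rho/2}$. This is the two-constants theorem combined with Harnack's inequality [17].

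## III. PROBLEM FORMULATION

Topic $k\in\{1,\dots,M\}$ produces the snapshot
$$\mathbf y_k=\mathbf H_k\mathbf x_k,\qquad \mathbf x_k\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),$$
where $\mathbf H_k$ has the form (1). Topics are independent, and schedules are independent of inputs. The schedules may be deterministic, as in [1], or random. When the topic index is omitted, $\mathbb E$ and $\mathbb P$ include an average over $k$.

We fix two agents $i\ne j$ and observe only the pairs $([\mathbf y_k]_i,[\mathbf y_k]_j)$. The network, its size, the schedules and $\sigma^2$ are unknown. For a known $\kappa\in(0,1/4]$, we assume throughout that
$$\lambda_{\max}(\mathbf L)\le1,\qquad d_i\ge\kappa,\qquad \kappa\le\sigma^2\le1. \tag{A}$$
This places no bound on the number of neighbors of any agent.

Given the schedule, $(y_i,y_j)$ is a centered Gaussian pair. We write
$$a=\sigma^2[\mathbf H^2]_{ii},\qquad b=\sigma^2[\mathbf H^2]_{ij},\qquad X=\sigma^2-a .$$
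Thus $a$ is the conditional variance of $y_i$, $b$ is the conditional covariance, and $X$ is the variance that agent $i$ has lost. These three quantities vary with the topic and are never observed.

## IV. LINK INFERENCE FROM TWO AGENTS

Section IV-A expresses $P_{ij}$ through observable moments. Sections IV-B and IV-C determine the sample complexity for arbitrary schedules. Section IV-D gives the polynomial bound.

### A. Inferring the latent moments

One snapshot says little about its own $a$ and $b$. Polynomial averages of them can nevertheless be estimated.

**Lemma 1.** *Consider $M$ independent pairs $(Y,Y')$. Suppose each is centered Gaussian conditionally on a latent variable, with both variances at most $1$. Let $a$ be the conditional variance of $Y$ and $b$ the conditional covariance. Then*
$$\mathbb E[Y^{2n}]=(2n-1)!!\,\mathbb E[a^n],\qquad \mathbb E[Y^{2n+1}Y']=(2n+1)!!\,\mathbb E[a^nb]. \tag{2}$$
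*Let $K\ge1$, $0<\eta\le1$ and $M\ge C^K\eta^{-4}\log(1/\delta)$. There are estimates $\hat{\mathbb E}[q(a)]$ and $\hat{\mathbb E}[q(a)b]$, linear in $q$, such that with probability at least $1-\delta$ both have error at most $\eta\|q\|$, simultaneously for all real polynomials $q$ of degree at most $K$.*

*Proof.* Conditionally on the latent variable and on $Y$, the mean of $Y'$ is $(b/a)Y$. Together with the Gaussian moment formula, this gives (2).

For $n\le K$, consider $Y^{2n}/(2n-1)!!$ and $Y^{2n+1}Y'/(2n+1)!!$. By Hölder's inequality and $(4n-1)!!\le4^n((2n-1)!!)^2$, their second moments are at most $4^{K+1}$. Put $\eta_1=6^{-K-1}\eta$, clip these variables at $\pm2\cdot4^{K+1}/\eta_1$, and average over topics.

Clipping creates a bias of at most $\eta_1/2$. By Hoeffding's inequality and a union bound, all $2K+2$ averages are within $\eta_1/2$ of their means with probability at least $1-\delta$. Extend the estimates linearly to polynomials and apply the coefficient bound in (F1). ∎

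The next lemma shows that hidden agents affect the relation between $b$ and $X$ only at second order.

**Lemma 2.** *Let $g=2\sigma^2d_i$. For every schedule,*
$$\tfrac g2(1-e^{-2\tau})\le X\le g\tau,\qquad |b-P_{ij}X|\le16\kappa^{-4}X^2. \tag{3}$$

*Proof.* Write $\mathbf H=h(\mathbf L)$. For $\lambda\in[0,1]$,
$$1-2\tau\lambda\le h(\lambda)^2\le e^{-2\tau\lambda}\le1-2\tau\lambda+2\tau^2 .$$
Concavity gives $1-e^{-2\tau\lambda}\ge\lambda(1-e^{-2\tau})$. Hence
$$(1-e^{-2\tau})\mathbf L\preceq\mathbf I-\mathbf H^2\preceq2\tau\mathbf L,$$
and the $(i,i)$ entry is the first claim.

The matrix $\mathbf H^2-\mathbf I+2\tau\mathbf L$ has spectral norm at most $2\tau^2$. So $b$ and $X$ are within $2\tau^2$ of $2\sigma^2\tau A_{ij}$ and $2\sigma^2\tau d_i$, respectively. Since $b$, $X$ and $P_{ij}$ lie in $[0,1]$, we get $|b-P_{ij}X|\le4\min(\tau,1)^2$. The first claim gives $X\ge\kappa^2\min(\tau,1)/2$, which completes the proof. ∎

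**Proposition 1.** *Suppose the schedules have a common law with $\mathbb P(\tau\le s)>0$ for every $s>0$. Then*
$$P_{ij}=\lim_{n\to\infty}\frac{\mathbb E[y_i^{2n+1}y_j]}{(2n+1)\sigma^2\,\mathbb E[y_i^{2n}]-\mathbb E[y_i^{2n+2}]},\qquad \sigma^2=\lim_{n\to\infty}\left(\frac{\mathbb E[y_i^{2n}]}{(2n-1)!!}\right)^{1/n}. \tag{4}$$

*Proof.* By (3), $X>0$ and the essential infimum of $X$ is zero. The essential supremum of $a$ is therefore $\sigma^2$, which gives the second formula.

By (2), the first ratio equals $\mathbb E[a^nb]/\mathbb E[a^nX]$. By (3), it is within $C\,\mathbb E[a^nX^2]/\mathbb E[a^nX]$ of $P_{ij}$. For $0<x<\sigma^2$,
$$\mathbb E[a^nX^2]\le x\,\mathbb E[a^nX]+(\sigma^2-x)^n,\qquad \mathbb E[a^nX]\ge(\sigma^2-x/2)^n\,\mathbb E[X\mathbb 1_{X\le x/2}].$$
The last expectation is positive. So the limiting error is at most $Cx$, and $x$ is arbitrary. ∎

### B. Recovering a link under arbitrary schedules

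To quantify Proposition 1, fix $\beta\ge1$ and a target accuracy $\epsilon$, and assume
$$\mathbb P(s\le\tau\le2s)\ge\kappa s^\beta\qquad\text{for all }s\in[\epsilon^2,\kappa]. \tag{Y}$$
The other topics may be arbitrarily old. The schedules in the experiments of [1], which have three to five steps with uniform rates, satisfy (Y) with $\beta=3$.

Our estimator locates $\sigma^2$, uses polynomial windows to isolate two groups of young topics, and takes the slope between them.

**Theorem 1.** *Let $\epsilon$ be small and assume (Y). If*
$$M\ge\exp\!\big(C\epsilon^{-1/2}\log(1/\epsilon)\big)\log(1/\delta),$$
*then an estimator that uses only the opinions of $i$ and $j$ satisfies $|\hat P_{ij}-P_{ij}|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* We obtain error $O(u)$, where $u$ is a sufficiently small constant multiple of $\epsilon$. First,
$$\mathbb P(x\le X\le2.5x)\ge u^{\beta+1}\qquad\text{for }u/5\le x\le144u. \tag{5}$$
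Indeed, (3) gives $0.8g\tau\le X\le g\tau$ for $\tau\le1/5$. Since $2\kappa^2\le g\le2$, we may apply (Y) with $s=x/(0.8g)$, and (5) follows for small $\epsilon$.

Let $K$ be the least integer with $\mathsf T_K(1+u)^2\ge u^{-\beta-3}$. By (F1), $K\le Cu^{-1/2}\log(1/u)$. Every polynomial in $a$ used below has degree at most $2K+1$ and, by (F1), norm at most $C^K$. By Lemma 1, we may work on an event of probability at least $1-\delta$ on which all their estimated averages have error at most $1$. The lemma is uniform in $q$, so the polynomials may depend on the data.

*Step 1: locating $\sigma^2$.* Put $f_r(a)=\mathsf T_K(2a/r-1)^2$. Let $\hat r$ be the smallest $r\in[\kappa/2,1]$ with $\hat{\mathbb E}[f_r(a)]\le2$. The value $r=\sigma^2$ qualifies, because $0\le a\le\sigma^2$.

If $r\le\sigma^2-u$, then $2a/r-1\ge1+u$ whenever $X\le u/2$. By (5), $\mathbb E[f_r(a)]\ge u^{-2}$, so this $r$ does not qualify. Hence $R=\hat r+u$ lies in $[\sigma^2,\sigma^2+u]$. The variable $z=\sqrt{R-a}$ then satisfies $X\le z^2\le X+u$.

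*Step 2: two windows.* For $\theta\in\{\theta_1,\theta_2\}=\{2\sqrt u,8\sqrt u\}$, define
$$W(x)=\mathsf T_K\!\Big(1+\frac{\theta^2-x^2}{2}\Big)^2,\qquad q_\theta(a)=W(z-2\theta)+W(z+2\theta).$$
The last expression is even in $z$, so it is a polynomial in $a$ of degree at most $2K$.

We have $0\le W(x)\le1$ for $\theta\le|x|\le2$, and $W(x)\ge u^{-\beta-3}$ for $|x|\le\theta/2$. On the range of $a$, the polynomial $q_\theta$ is therefore nonnegative, and

- $q_\theta\le2$ unless $\theta<z<3\theta$;
- $q_\theta\ge u^{-\beta-3}$ when $1.5\theta\le z\le2.5\theta$.

The event in (5) with $x=2.25\theta^2$ implies $1.5\theta\le z\le2.5\theta$. Hence $\mathbb E[q_\theta(a)]\ge u^{-2}$.

*Step 3: the slope.* For $l=1,2$, define the weighted mean
$$\mathbb E_l[\,\cdot\,]=\frac{\mathbb E[q_{\theta_l}(a)\,\cdot\,]}{\mathbb E[q_{\theta_l}(a)]}.$$
It gives mass at most $2u^2$ to the complement of $\{\theta_l<z<3\theta_l\}$. Consequently, $\mathbb E_l[X^2]=O(u^2)$ and
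$$\mathbb E_1[a]-\mathbb E_2[a]=\mathbb E_2[z^2]-\mathbb E_1[z^2]\ge64u-36u-O(u^2)\ge27u .$$
By (3), $\mathbb E_l[b]=P_{ij}(\sigma^2-\mathbb E_l[a])+O(u^2)$. Therefore
$$\frac{\mathbb E_2[b]-\mathbb E_1[b]}{\mathbb E_1[a]-\mathbb E_2[a]}=P_{ij}+O(u). \tag{6}$$

Let $\hat P_{ij}$ be the left side of (6) with $\hat{\mathbb E}$ in place of $\mathbb E$. Each weighted mean is a ratio in $[0,1]$ with denominator at least $u^{-2}$. The substitution changes it by $O(u^2)$, and thus changes (6) by $O(u)$. ∎

### C. Optimality of the rate

Theorem 1 needs many topics. The next result shows that, in the worst case, this cost is caused by the unknown schedules and remains when no agent is hidden.

**Theorem 2.** *For every small $\epsilon$ there are two models with three agents, $\sigma=1$, and i.i.d. two-step schedules with $\alpha_0=0$, having the following properties. Both satisfy (A), and both satisfy the inequality in (Y) for all $s\in(0,\kappa]$. One has $P_{12}=0$ and the other has $P_{12}>2\epsilon$. If*
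$$M\le\exp\!\big(c\,\epsilon^{-1/2}\log(1/\epsilon)\big),$$
*then every estimator, even one that observes all agents, errs by more than $\epsilon$ with probability at least $1/3$ in one of the two models.*

*Proof.* For $\ell\in\{0,1\}$, let $\mathbf L_\ell$ have weights $A_{13}=A_{23}=1/3$ and $A_{12}=\ell\epsilon$. Both Laplacians have the eigenvectors $(1,1,1)$, $(1,-1,0)$ and $(1,1,-2)$. The eigenvalues are $0$, $\lambda_\ell=1/3+2\ell\epsilon$ and $1$. The two values of $P_{12}$ are $0$ and $\epsilon/(1/3+\epsilon)>2\epsilon$.

*Step 1: imitation.* A polynomial $1-\tau\lambda+p\lambda^2$ is a two-step filter of age $\tau$ whenever $0<\tau<1$ and $0<p\le\tau^2/4$. For $0<s\le1/2$, put
$$h_s(\lambda)=1-s\lambda+\frac{s^2\lambda^2}8,\qquad \tilde h_{s,\ell}(\lambda)=h_s(\lambda)+e\lambda(1-\lambda),\qquad e=\frac{h_s(\lambda_{1-\ell})-h_s(\lambda_\ell)}{\lambda_\ell(1-\lambda_\ell)}.$$
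Comparing the three eigenvalues gives $\tilde h_{s,\ell}(\mathbf L_\ell)=h_s(\mathbf L_{1-\ell})$.

Since $|h_s'|\le s$ on $[0,1]$, we have $|e|\le9\epsilon s$. For $s\ge s_0:=200\epsilon$, this is at most $s^2/20$. Then $\tilde h_{s,\ell}$, which has $\tau=s-e$ and $p=s^2/8-e$, is a valid two-step filter. So each network can imitate the other exactly for $s\ge s_0$.

*Step 2: hiding the young topics.* Let $K=\lfloor\epsilon^{-1/2}\log(1/\epsilon)/128\rfloor$. By (F1), every real polynomial $q$ of degree at most $K$ satisfies
$$\Big|\int_0^{s_0}q(s)\,ds\Big|\le s_0e^{64K\sqrt\epsilon}\max_{[s_0,1/2]}|q|\le\max_{[s_0,1/2]}|q| .$$
By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\omega=\omega_+-\omega_-$ on $[s_0,1/2]$ of total variation at most $1$. The positive measures
$$\mathrm{Leb}_{(0,1/2]}+\omega_-\qquad\text{and}\qquad\mathrm{Leb}_{[s_0,1/2]}+\omega_+$$
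thus have equal moments of orders $0,\dots,K$, and their common mass is at most $3/2$. Normalize them to probability measures $\mu$ and $\mu'$.

Model $\ell$ uses the network $\mathbf L_\ell$. With probability $1/2$ it applies $h_s$ with $s\sim\mu$, and otherwise it applies $\tilde h_{s,\ell}$ with $s\sim\mu'$. The first component gives $\mathbb P(s\le\tau\le2s)\ge s/3$ for $s\le1/4$, as required.

*Step 3: total variation.* Let $f_\ell(s,\mathbf y)$ be the density of $\mathcal N(\mathbf 0,h_s(\mathbf L_\ell)^2)$. The snapshot densities of the two models differ by
$$\tfrac12\int\big(f_0(s,\mathbf y)-f_1(s,\mathbf y)\big)\,d(\mu-\mu')(s). \tag{7}$$
For $s\in[0,1/2]$ and $\lambda\in[0,1]$ we have $h_s(\lambda)\in[1/2,1]$. So on a fixed complex neighborhood of $[0,1/2]$, both $|h_s(\lambda)|\ge1/4$ and $\operatorname{Re}h_s(\lambda)^{-2}\ge1/2$ hold. There $f_\ell(\cdot,\mathbf y)$ is holomorphic and bounded by $Ce^{-\|\mathbf y\|_2^2/4}$.

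By (F2) and the equality of moments, (7) is at most $Ce^{-cK}e^{-\|\mathbf y\|_2^2/4}$ in absolute value. The laws of $M$ snapshots are therefore at total variation distance at most $CMe^{-cK}\le1/3$. No estimate is within $\epsilon$ of both values of $P_{12}$, so the two error probabilities sum to at least $2/3$. ∎

Consider the class of models that satisfy (A) and have i.i.d. schedules obeying the inequality in (Y) for all $s\in(0,\kappa]$. By Theorems 1 and 2, the best accuracy achievable over this class with probability $3/4$ has order
$$\left(\frac{\log\log M}{\log M}\right)^2,$$
whether two agents or all agents are observed. This is a worst-case statement, and more observations may help on particular networks.

Using $\mu'$ in place of $\mu$ in the proof makes the two snapshot laws identical. For arbitrary schedules, the assumption of young topics therefore cannot simply be dropped.

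### D. Recovering a link without young topics

Suppose now that the topics share a *common profile*. This means that, for unknown $\gamma_t\ge0$ with $\sum_{t\ge0}\gamma_t=1$,
$$\alpha^{(k)}_t=\tau_k\gamma_t,\qquad \tau_k\le\bar\tau,\qquad \bar\tau\gamma_t\le1/2\ \text{ for }t\ge1. \tag{8}$$
Continuous-time consensus with ages at most $\bar\tau$ always has this form, with $\gamma_0=1$, however its rates vary across time and topics. We replace (Y) by the condition that the ages are spread out:
$$\mathbb P(\tau\in I)\le|I|/\kappa\qquad\text{for every interval $I$ with }|I|\ge\epsilon. \tag{S}$$
For example, the ages may be uniform on $[10,11]$.

Under (8), $a=a(\tau)$ and $b=b(\tau)$ are functions of the age alone. Eliminating the age gives an analytic curve whose endpoint slope is $-P_{ij}$.

**Lemma 3.** *Assume (8), and let $J_*=[a(\bar\tau),1]$. There are constants $\rho>0$ and $B\ge1$, and a holomorphic function $\phi$ on $J_*^\rho$ that is real on $J_*$ and bounded by $B$, such that:*

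*(i) For $0\le t\le\bar\tau$, we have $-a'(t)\ge c$ and $b(t)=\phi(a(t))$.*

*(ii) We have $\phi(\sigma^2)=0$ and $\phi'(\sigma^2)=-P_{ij}$. Also, $\phi(v)\ge cP_{ij}(\sigma^2-v)$ for $a(\bar\tau)\le v\le\sigma^2$.*

*(iii) For every $K\ge1$ there is a real polynomial $p_K$ of degree at most $K$ with $\|p_K\|\le B^K$, such that $|p_K|\le B$ and $|p_K-\phi|\le Ce^{-cK}$ on $J_*^\rho$.*

*Proof.* The filter at age $t$ is $h(t\mathbf L)$, where $h(z)=e^{-\gamma_0z}\prod_{l\ge1}(1-\gamma_lz)$. Thus $a$ and $b$ are entire and bounded by $e^{2|t|}$. For real $t\le\bar\tau$ and $\lambda\in[0,1]$,
$$-\partial_t\,h(t\lambda)^2=2\lambda\,h(t\lambda)^2\Big(\gamma_0+\sum_{l\ge1}\frac{\gamma_l}{1-\gamma_lt\lambda}\Big)\ge2\lambda e^{-4\bar\tau}.$$
For $t\ge0$ this uses $1-x\ge e^{-2x}$ on $[0,1/2]$. For $t<0$ it uses that every factor of $h$ is at least $1$. Hence $-a'\ge\kappa_1:=2\kappa^2e^{-4\bar\tau}$ on $(-\infty,\bar\tau]$, and $a(t_-)=1$ for some $t_-\in[-1/\kappa_1,0]$.

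By Cauchy's estimate for $a''$, we have $\operatorname{Re}a'\le-\kappa_1/2$ on a convex neighborhood of $[t_-,\bar\tau]$ of constant width. On it, $|a(t)-a(t')|\ge\kappa_1|t-t'|/2$. So $a$ is injective there, and its image contains a neighborhood of $J_*$ of constant width. Setting $\phi=b\circ a^{-1}$ proves (i). Since $\kappa_1\bar\tau\le|J_*|\le1$, facts (F2) and (F1) give (iii), after decreasing $\rho$ and increasing $B$.

For (ii), note that $a(0)=\sigma^2$, $b(0)=0$, $a'(0)=-2\sigma^2d_i$ and $b'(0)=2\sigma^2A_{ij}$. Each factor $e^{-\alpha\mathbf L}$, and each factor $\mathbf I-\alpha\mathbf L$ with $\alpha\le1/2$, dominates $e^{-2\alpha}(\mathbf I+\alpha\mathbf A)$ entrywise. Multiplying these bounds and using (3), we get for $0\le t\le\bar\tau$
$$b(t)\ge2\sigma^2te^{-4t}A_{ij}\ge e^{-4\bar\tau}P_{ij}\,(\sigma^2-a(t)).\qquad∎$$

We estimate $\phi$ by least squares. Let $\xi$ be a small constant multiple of $\epsilon$. Let $K=\lceil C\log(1/\xi)\rceil$ with $C$ large, and let $\eta=(3B)^{-2K}$. Take the estimates of Lemma 1 for degree $2K$ and accuracy $\eta$, and put $J=[\hat{\mathbb E}[a],1]$. Over real polynomials of degree at most $K$, solve
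$$\begin{aligned}\hat p\in\operatorname*{argmin}_{p}\quad&\hat{\mathbb E}[p(a)^2]-2\hat{\mathbb E}[p(a)b]+\eta(K+1)^2\int_0^1p^2\\ \text{subject to}\quad&|p|\le B\ \text{ on }J^\rho,\qquad\|p\|\le B^K.\end{aligned} \tag{9}$$

The first constraint makes extrapolation stable, and the second controls the sampling error. Expansion in Legendre polynomials gives $\|p\|^2\le(K+1)^2\int_0^1p^2$. So on the event of Lemma 1, the quadratic part of the objective is nonnegative, and (9) is a convex program in $K+1$ variables. The output is
$$\hat P_{ij}=-\hat p'(\hat v),\qquad\hat v=\min\{v\in J:\hat p(v)\le\xi^2\}. \tag{10}$$

**Theorem 3.** *Let $\epsilon$ be small and assume (8) and (S). If $M\ge\epsilon^{-C}\log(1/\delta)$, then (10) satisfies $|\hat P_{ij}-P_{ij}|\le\epsilon$ with probability at least $1-\delta$. The exponent $C$ depends only on $\kappa$ and $\bar\tau$.*

*Proof.* The sample size suffices for Lemma 1, and we work on its event.

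*Step 1: the interval $J$.* By (S) and Lemma 3(i), every interval $I$ satisfies
$$\mathbb P(a\in I)\le C\max(|I|,\epsilon). \tag{11}$$
Hence $\mathbb E|a-\mathbb Ea|\ge c$. The positive and negative parts of $a-\mathbb Ea$ have equal means and are bounded by $1$. So for some constant $c_0>0$, each of the events $\{a\ge\mathbb Ea+2c_0\}$ and $\{a\le\mathbb Ea-2c_0\}$ has probability at least $c_0$. As $\eta\le c_0$, it follows that
$$a(\bar\tau)+c_0\le\hat{\mathbb E}[a]\le\sigma^2-c_0,\qquad J\subset J_*,\qquad\mathbb P(a\in J)\ge c_0. \tag{12}$$

*Step 2: the mean square error.* On the feasible set, the objective of (9) equals
$$\mathbb E[(p(a)-\phi(a))^2]-\mathbb E[b^2]+O(e^{-K}).$$
The polynomial $p_K$ of Lemma 3 is feasible. Therefore $\Delta=\hat p-\phi$ satisfies $\mathbb E[\Delta(a)^2]\le Ce^{-cK}$. Also, $|\Delta|\le2B$ on $J^\rho$.

*Step 3: the uniform error.* By (12), some interval $I\subset J$ of length at most $\rho/2$ has $\mathbb P(a\in I)\ge c$. By (11), $|I|\ge c$. By Markov's inequality, the subset of $I$ on which $|\Delta|\le Ce^{-cK}$ also has probability at least $c$.

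For any $n\le K$, we can choose $n$ points of this subset at mutual distances at least $h=c'/n$. Indeed, choose them greedily. Since $K=O(\log(1/\epsilon))$, we have $h\ge\epsilon$. By (11), each chosen point then excludes probability at most $2Ch$, so the process continues for $n$ steps if $c'$ is small.

Interpolate $\Delta$ at these points. On $I$, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{l=1}^n\frac{(|I|/h)^{n-1}}{(l-1)!\,(n-l)!}=\frac{(2|I|/h)^{n-1}}{(n-1)!}\le C^n .$$
By Cauchy's estimate, the interpolation remainder is at most $2B(|I|/\rho)^n$. Thus
$$\max_I|\Delta|\le C^ne^{-cK}+2B\,2^{-n}.$$
Taking $n$ to be a small constant multiple of $K$ gives $\max_I|\Delta|\le Ce^{-cK}$. Now (F3) and Cauchy's estimate yield
$$|\Delta|+|\Delta'|\le Ce^{-cK}\le\xi^2\qquad\text{on }J. \tag{13}$$

*Step 4: the endpoint.* Since $\sigma^2\in J$ and $\phi(\sigma^2)=0$, the point $\hat v$ exists and $\hat v\le\sigma^2$. By (13), $\phi(\hat v)\le2\xi^2$. Recall also that $|\phi''|\le C$ on $J_*$.

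If $\sigma^2-\hat v\le\xi$, then $\phi'(\hat v)=-P_{ij}+O(\xi)$.

Otherwise, Lemma 3(ii) gives $P_{ij}=O(\xi)$. By (12), both points $\hat v\pm\xi$ lie in $[a(\bar\tau),\sigma^2]$, where $\phi\ge0$. Taylor's formula gives
$$0\le\phi(\hat v\pm\xi)\le\pm\,\xi\phi'(\hat v)+C\xi^2,$$
so $\phi'(\hat v)=O(\xi)$ as well.

In both cases, (13) gives $\hat P_{ij}=P_{ij}+O(\xi)$. ∎

In continuous time, we can say exactly which bounded age distributions permit identification on every network.

**Proposition 2.** *Consider continuous-time consensus on connected networks, with i.i.d. bounded ages.*

*(a) If the age distribution has infinite support, then among these models the law of $(y_i,y_j)$ determines $P_{ij}$. It also determines the hop distance from $i$ to $j$, counting paths through hidden agents.*

*(b) For every finite set of positive ages there are two networks, one with $A_{ij}=0$ and one with $A_{ij}>0$, for which $(y_i,y_j)$ has the same law at each of those ages.*

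*Proof.* (a) By (2), the observed law determines the moments of the law $\nu$ of $a$ and of the measure $\phi\,d\nu$. Both measures have compact support, so both are determined. Hence $\phi$ is determined on the infinite compact set $\operatorname{supp}\nu$, and by analyticity on $[\min\operatorname{supp}\nu,1]$.

Since $b(t)>0$ for $t>0$, the first zero of $\phi$ in this interval is $\sigma^2$. The slope there is $-P_{ij}$. The order of the zero is the least $n$ with $[\mathbf L^n]_{ij}\ne0$, which is the hop distance, as in [9].

(b) Let the ages be $s_1/2,\dots,s_m/2$. Take two copies of the path on $\{0,\dots,m\}$, each with Laplacian $w\mathbf Q$, where $\mathbf Q$ is the unweighted path Laplacian. Join the two copies of node $l$ with weight $r_l$. Let $i,j$ be the copies of node $0$, so that $A_{ij}=r_0$.

The Laplacian acts as $w\mathbf Q$ on symmetric vectors and as $w\mathbf Q+2\operatorname{diag}(\mathbf r)$ on antisymmetric ones. At age $s/2$, the covariance of $(y_i,y_j)$ thus depends on $\mathbf r$ only through
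$$G_s(\mathbf r)=\big[e^{-s(w\mathbf Q+2\operatorname{diag}(\mathbf r))}\big]_{00}.$$
By Duhamel's formula, as $w\to0$,
$$\frac{\partial G_s}{\partial r_l}(\mathbf 0)=-2\int_0^s[e^{-tw\mathbf Q}]_{0l}\,[e^{-(s-t)w\mathbf Q}]_{0l}\,dt=-\frac{2w^{2l}s^{2l+1}}{(2l+1)!}\,(1+o(1)).$$
The matrix $(s_k^{2l+1})_{k,l=1}^m$ is a row-scaled Vandermonde matrix, so it is invertible. For small $w$, the Jacobian of $(G_{s_1},\dots,G_{s_m})$ in $(r_1,\dots,r_m)$ is therefore invertible at $\mathbf 0$. It remains invertible at a nearby point with $r_0=0$ and $r_1,\dots,r_m>0$. By the implicit function theorem, we can make $r_0$ positive while keeping every $G_{s_k}$ fixed and the other weights positive. ∎

Part (b) holds even if the ages are known. With hidden agents, it is the variety of the ages that makes the link identifiable.

## V. SWITCHED DYNAMICS AND SUBNETWORKS

**Randomized gossip.** We now let the topology switch at random, as in [18]. Each link $\{l,m\}$ is activated by an independent Poisson process of rate $A_{lm}$. An activation multiplies the state by
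$$\mathbf W=\mathbf I-\alpha(\mathbf e_l-\mathbf e_m)(\mathbf e_l-\mathbf e_m)^\top,\qquad\kappa\le\alpha\le1-\kappa .$$
The unknown rate $\alpha$ may change at every activation. Activations and rates are independent of the Gaussian inputs. Topics are independent, and topic $k$ is recorded at an unknown deterministic time $\tau_k\in[\kappa,\bar\tau]$.

These matrices do not commute, so the covariance need not share eigenvectors with $\mathbf L$. Two agents still suffice.

**Theorem 4.** *In this model, let $\epsilon$ be small and $M\ge\epsilon^{-C}\log(1/\delta)$. There is a number $\tau^*\in[\min_k\tau_k,\max_k\tau_k]$, which may depend on the pair, such that the opinions of $i$ and $j$ yield an estimate within $\epsilon$ of $\tau^*A_{ij}$ with probability at least $1-\delta$.*

*Proof.* Put $\mathbf u_\pm=(\mathbf e_i\pm\mathbf e_j)/\sqrt2$. Given the updates $\mathbf W_1,\dots,\mathbf W_T$ of a topic, $\mathbf u_\pm^\top\mathbf y$ is centered Gaussian with variance $\sigma^2V_\pm$, where
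$$V_\pm=\|\mathbf W_1\cdots\mathbf W_T\mathbf u_\pm\|_2^2 .$$
An update on $\{l,m\}$ fixes a vector $\mathbf u$ if $u_l=u_m$. In general,
$$\|\mathbf W\mathbf u\|_2^2=\|\mathbf u\|_2^2-2\alpha(1-\alpha)(u_l-u_m)^2 .$$

The links that move $\mathbf u_+$ are those with exactly one endpoint in $\{i,j\}$. Their total rate is $D=d_i+d_j-2A_{ij}$. The links that move $\mathbf u_-$ are these together with $\{i,j\}$. If no link that moves $\mathbf u_\pm$ is activated, then $V_\pm=1$. Otherwise, the last such activation gives $V_\pm\le1-\kappa/2$. Hence
$$\mathbb E[V_\pm^n]=\pi_\pm+O\big((1-\kappa/2)^n\big),\qquad\pi_+=\mathbb E[e^{-\tau D}],\quad\pi_-=\mathbb E[e^{-\tau(D+A_{ij})}].$$

Both $\pi_+$ and $\pi_-$ are at least $e^{-2\bar\tau}$. The ratio $\pi_-/\pi_+$ is a weighted average of the numbers $e^{-\tau_kA_{ij}}$, so it equals $e^{-\tau^*A_{ij}}$ for some $\tau^*$ in the stated range. By (2), for large $n$,
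$$\log\frac{\mathbb E[(y_i+y_j)^{2n}]}{\mathbb E[(y_i-y_j)^{2n}]}=\tau^*A_{ij}+O\big((1-\kappa/2)^n\big).$$
Take $n=\lceil C\log(1/\epsilon)\rceil$. Estimate $\sigma^{2n}\mathbb E[V_\pm^n]$ by Lemma 1, with $Y=Y'=\mathbf u_\pm^\top\mathbf y$, degree $n$ and $\eta=c\kappa^n\epsilon$. The logarithm of the ratio of the two estimates is then within $\epsilon$ of $\tau^*A_{ij}$. ∎

**Recovering a subnetwork.** Since each pair is treated separately, the results extend to any observed set.

**Corollary 1.** *Suppose $n\ge2$ agents are observed, (A) holds for each of them, and every link between them has weight at least $\kappa$. Assume the dynamics satisfy the conditions of Theorem 1, 3 or 4 for a small enough constant $\epsilon$. Then $M\ge C\log(n/\delta)$ topics recover exactly the set of links among these agents, with probability at least $1-\delta$.*

*Proof.* The quantity estimated in each theorem is zero for a non-link and at least $\kappa^2$ for a link. Take $\epsilon\le\kappa^2/3$, use failure probability $\delta/n^2$ for each pair, and threshold at $\kappa^2/2$. ∎

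After normalization, the conditions on the network hold for every connected unweighted network of bounded degree. The number of hidden agents does not enter the bound.

## VI. CONCLUSION

For consensus with white Gaussian inputs, the joint law of two agents' opinions determines their normalized link weight, provided that arbitrarily young topics occur or, in continuous time, that the ages are bounded and take infinitely many values. We found the exact minimax order for arbitrary schedules under (Y), and polynomial bounds for common profiles and for gossip. None of these bounds depends on the number or topology of the hidden agents.

The results are theoretical. The constants in our proofs are large, the exponent in Theorem 3 grows quickly with $\bar\tau$, and we have not tested the estimators numerically. Three questions remain open: (i) the optimal exponent in Theorem 3; (ii) how much additional observed agents help on large networks; and (iii) whether two agents suffice for non-Gaussian inputs, where the identities (2) fail.

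## REFERENCES

[1] S. Segarra, M. T. Schaub, and A. Jadbabaie, "Network inference from consensus dynamics," *IEEE Conf. Decision and Control*, 2017. arXiv:1708.05329.

[2] Y. Zhu, M. T. Schaub, A. Jadbabaie, and S. Segarra, "Network inference from consensus dynamics with unknown parameters," *IEEE Trans. Signal Inf. Process. Netw.*, 2020. arXiv:1908.01393.

[3] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, 2017. arXiv:1608.03008.

[4] B. Pasdeloup, V. Gripon, G. Mercier, D. Pastor, and M. G. Rabbat, "Characterization and inference of graph diffusion processes from observations of stationary signals," *IEEE Trans. Signal Inf. Process. Netw.*, 2018. arXiv:1605.02569.

[5] S. Liu, L. Zhu, and A. M.-C. So, "LogSpecT: Feasible graph learning model from stationary signals with recovery guarantees," 2023. arXiv:2305.01379.

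[6] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, 2012.

[7] A. Buciulea, S. Rey, and A. G. Marques, "Learning graphs from smooth and graph-stationary signals with hidden variables," *IEEE Trans. Signal Inf. Process. Netw.*, 2022. arXiv:2111.05588.

[8] A. Santos, V. Matta, and A. H. Sayed, "Local tomography of large networks under the low-observability regime," *IEEE Trans. Inf. Theory*, 2020. arXiv:1805.09081.

[9] M. Tyloo, R. Delabays, and P. Jacquod, "Reconstructing network structures from partial measurements," *Chaos*, 2021. arXiv:2007.16136.

[10] M. Tyloo, "Network reconstruction in consensus algorithms with hidden agents," 2026. arXiv:2604.05709.

[11] J. A. Hausman, W. K. Newey, H. Ichimura, and J. L. Powell, "Identification and estimation of polynomial errors-in-variables models," *J. Econometrics*, 1991.

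[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[13] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[14] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numer. Math.*, 2020.

[15] D. Stilck França, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, and J. Borregaard, "Efficient and robust estimation of many-qubit Hamiltonians," *Nature Commun.*, 2024.

[16] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[17] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[18] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, 2006.
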